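# SPARK: When a Small Seed Makes the Greedy Multi-Requester Crowd Sensing Auction Nearly Optimal for Fixed Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-requester mobile crowd sensing (MCS), a worker hired for one requester also supplies data to others. The MELON double auction of Jin, Su and Nahrstedt fixes a team of workers for each task, and then repeatedly accepts a requester who can afford the unhired part of her team. The welfare guarantee proved for it is non-negativity. We ask when this myopic rule finds the best allocation for its teams, and show that geography can decide the answer.

We study SPARK, which runs the same rule after hiring a bid-independent *seed* of workers. Consider random markets with bounded, independent values and costs, in which each worker picks boundedly many tasks from a window that is large but covers a vanishing share of the region. There, a seed of vanishing density yields the optimal welfare for the fixed teams, up to one worker's cost per served requester and a lower-order term. Only the lower-order term remains if costs are equal and values are multiples of the cost. In contrast, if tasks are picked from the whole region and no requester can afford her team with just one member free, every sublinear seed serves sublinearly many requesters. We also prove a finite guarantee for periodic arrangements of an arbitrary market, valid for all periodic bid profiles at once.

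## I. Introduction

Mobile crowd sensing systems collect observations, such as whether a road is congested, from workers who carry mobile devices. Individual observations are unreliable, so each task needs a team of workers. Since one trip can serve several tasks, teams overlap, and a group of requesters may afford workers whom no single requester could.

CENTURION [1] addresses this setting with the MELON double auction. Its authors prove that social welfare admits no efficient approximation unless P = NP, and therefore adopt a greedy rule. The platform first chooses the teams without looking at the bids. It then accepts any requester whose bid pays for the members of her team who are not yet hired. Each acceptance lowers the bills of other requesters, so trade spreads as a cascade.

The cascade may fail to start. For the parameter ranges printed in [1, Table I], every feasible team has at least five members and costs at least 25, while no value exceeds 20. The rule as printed then accepts nobody. A natural remedy is for the platform to hire a few workers itself. We ask: *can a negligible seed carry the myopic rule all the way to the best allocation for its teams?*

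The number of tasks per worker, the team sizes and the bid distributions do not settle this question. Two markets can agree in all of them, with the answer being yes in one and no in the other. This paper makes the following contributions.

- **Local markets.** In random markets with bounded values, costs and task sets, and with large local windows, a vanishing seed attains the fixed-team optimum for *discounted values*, up to a lower-order term (Theorem 4). The discount is at most one worker's cost per requester.
- **Arbitrary markets, repeated periodically.** For every base market and all bids shared by its copies, we bound the loss by the seed's cost and one graph parameter of the layout (Theorem 2). Random layouts of large range make this parameter small per edge, whatever the size of the base market. Neither the parameter nor the discount can be reduced in general (Theorem 3).
- **Well-mixed markets.** If tasks are picked uniformly and each requester needs at least two members of her team paid by others, then with high probability every small seed $Z$ serves fewer than $2|Z|$ requesters (Theorem 5). This holds even if $Z$ is chosen knowing all bids.

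Section II reviews earlier work and Section III gives the model. Section IV presents the mechanism and its analysis. Section V compares the two kinds of market, and Section VI concludes.

## II. Related Work

Zhang et al. [2] apply VCG to crowd sensing with data reuse. Deng et al. [3] give truthful procurement auctions with bicriteria welfare guarantees for submodular values. With fixed teams, welfare is instead supermodular, and its maximum is a minimum cut [4]. A platform willing to run VCG could attain that maximum exactly. Our subject is the rule of [1], in which requesters act one at a time and never pool their bids.

That rule is a weighted form of *peeling*, with requesters as vertices and workers as hyperedges. Spatial structure is known to help peeling. Kudekar, Richardson and Urbanke [5] proved this *threshold saturation* for erasure codes, and Yedla et al. [6] extended it to scalar recursions. The closest result to ours is Walzer's [7]. Spatially coupled random uniform hypergraphs, with unit weights and a common capacity, can be peeled completely almost up to the orientability threshold. Related effects occur in contagion in coordination games [8], [9] and in shift-based erasure codes [10].

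The idea of deriving a global inequality from a stalled front comes from [5], [6]. Those arguments use a potential function of the ensemble. We instead turn the front into an explicit dual solution, so no formula for the optimum is needed. This lets us treat unequal weights and capacities, markets where only some requesters should be served, and nonrandom base hypergraphs. To our knowledge these extensions are new. In Walzer's own setting, his complete peeling is stronger than our Theorem 4, which allows a lower-order loss.

We also borrow the rounding argument of Lenstra, Shmoys and Tardos [11] and the method of local limits [12]. Theorem 5 uses a standard density argument for contagion, as in [13].

## III. Preliminaries

### A. System Overview

There is a set $\mathcal R$ of $M$ requesters, each identified with her task, and a set $\mathcal W$ of workers. We take $\mathcal W$ to be the *cover*, that is, the workers retained before any bid is read. Worker $i$ performs a set $\Gamma_i$ of at most $\Delta$ tasks, with reliability $\theta_{i,j}$ on task $j$. The *team* of $j$ is $\mathcal C_j=\{i:j\in\Gamma_i\}$, and $\mathcal C(S)=\bigcup_{j\in S}\mathcal C_j$. The *incidence graph* joins each requester to her team.

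Given an error target $\beta_j\in(0,1)$, requester $j$ is *active* if her team meets the accuracy constraint of [1]:
$$\sum_{i\in\mathcal C_j}(2\theta_{i,j}-1)^2\ge 2\ln(1/\beta_j).$$
Other requesters are withdrawn and never served. Sets of requesters below contain only active ones.

### B. Auction Model

Requester $j$ has a private value $v_j\ge0$ and bids $a_j$. Worker $i$ has a private cost $c_i\in[0,\bar c]$ and bids $b_i\in[0,\bar c]$, where $\bar c$ is public. We write $c(X)=\sum_{i\in X}c_i$, and use the same notation for values and bids. As in [1], serving a requester hires her whole team.

**Definition 1 (Fixed-Team Optimum).** $\mathrm{OPT}=\max_S\{v(S)-c(\mathcal C(S))\}$.

If no team has a dispensable member, this is the unrestricted optimum on the cover. Otherwise it can be smaller.

**Definition 2 (Discounted Value).** If $v_j\ge c(\mathcal C_j)$, put $\hat v_j=v_j$. Otherwise put
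$$\hat v_j=\min\{c(X\setminus\{p\}):p\in X\subseteq\mathcal C_j,\ c(X)>v_j\}.$$
Let $\widehat{\mathrm{OPT}}=\max_S\{\hat v(S)-c(\mathcal C(S))\}$.

Clearly $\hat v_j\ge v_j-\bar c$. Taking an inclusion-minimal $X$ shows that $\hat v_j\le v_j$. If all positive costs are equal and all values are integer multiples of that cost, then $\hat v=v$ and $\widehat{\mathrm{OPT}}=\mathrm{OPT}$.

### C. Market Models

The first model describes a ring road of similar blocks, or a cyclic schedule with staggered visits.

**Definition 3 (Periodic Market).** Take any base market with all requesters active and with incidence edges $E$. A *layout* of range $R$ is a map $s:E\to\{0,\dots,R-1\}$. For $T\ge R$, make copies $(j,x)$ and $(i,x)$ of all agents, where $x\in\mathbb Z_T$. Copies keep their values, costs, reliabilities and targets. Worker $(i,x)$ belongs to the team of $(j,x+s_{ij})$. The seed consists of the workers with $T-R<x<T$.

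**Definition 4 (Excess).** An edge set $F\subseteq E$ is *balanced* if its vertices can be given integers $\phi$ with $s_{ij}=\phi_j-\phi_i$ for all $(i,j)\in F$. The *excess* $\kappa(s)\ge0$ is the maximum of $|F|-|V(F)|$ over balanced sets, including the empty set.

In the second model every agent is drawn independently.

**Definition 5 (Random Market).** Fix a dimension $D$ and an intensity $\lambda>0$. Each site of the torus $\mathbb Z_m^D$ holds one requester and a Poisson($\lambda$) number of workers, so $M=m^D$.

- Each requester draws $(v_j,\beta_j)$ from a fixed law with $v_j\le\bar v$.
- Each worker draws her cost, a number $d\le\Delta$ of picks, and a reliability for each pick, from a fixed joint law.
- A pick of a worker at site $x$ is the task $x+\lfloor RU\rfloor$, where the *offset* $U$ is uniform in $[0,1)^D$. Repeated picks are discarded.

All these draws are independent. The market is *well-mixed* if $R=m$. It is *$L$-local* if $LR$ divides $m$. In that case the seed consists of the workers whose first coordinate $x_1$ satisfies $\lfloor x_1/R\rfloor\equiv0\pmod L$.

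### D. Design Objectives

We want truthfulness, individual rationality, and welfare close to $\widehat{\mathrm{OPT}}$ with a seed that is a small share of the workers. Welfare always includes the cost of the seed. Like [1], we do not claim budget balance.

## IV. Design Details

### A. Proposed Mechanism

**Algorithm 1: SPARK** (Seeded Peeling Auction for Requesters and worKers)

1. Given the seed $Z$, set $G\leftarrow\emptyset$ and $Y\leftarrow Z$.
2. While some active $j\notin G$ has $a_j\ge b(\mathcal C_j\setminus Y)$, add $j$ to $G$ and add $\mathcal C_j$ to $Y$.
3. Serve $G$ and hire $Y$. Pay each seed worker $\bar c$. Every other winner pays or receives her critical bid.

With $Z=\emptyset$, this is the winner selection of [1, Algorithm 2]. Let $u=v(G)-c(Y)$ denote the welfare under truthful bids.

**Theorem 1.** *The outcome does not depend on the order of acceptances. If $Z$ is bid-independent, SPARK is truthful and individually rational. Moreover, for every $S\subseteq G$,*
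$$u\ge v(S)-c(\mathcal C(S))-c(Z).\tag{1}$$

*Proof.* Call $S$ *closed* if every active $j\notin S$ has $a_j<b(\mathcal C_j\setminus(Z\cup\mathcal C(S)))$. The output is closed. By induction, every run stays inside every closed set, so $G$ is the least closed set.

Raising a requester's bid or lowering a worker's bid creates no new closed set. It can therefore only enlarge $G$ and $Y$. A monotone rule with critical payments is truthful and individually rational [14]. Seed workers cannot affect the outcome and are paid at least their cost.

For (1), start by serving $S$ and hiring $Z\cup\mathcal C(S)$. Add the requesters of $G\setminus S$ in their order of acceptance. When $j$ is added, everyone who was hired before her acceptance is already hired. Her additional cost is thus at most $v_j$, and welfare never decreases. ∎

Both of our positive results use the following certificate.

**Lemma 1.** *Let $A\subseteq G$. For the active $j\notin A$, let $P_j\subseteq\mathcal C_j\setminus\mathcal C(A)$ be pairwise disjoint sets. Then*
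$$u\ge\widehat{\mathrm{OPT}}-c(Z)-\sum_{j\notin A}\big(\hat v_j-c(P_j)\big)^+ .$$

*Proof.* Let $S$ attain $\widehat{\mathrm{OPT}}$. The set $\mathcal C(S\cap A)$ and the sets $P_j$ for $j\in S\setminus A$ are disjoint subsets of $\mathcal C(S)$. Hence
$$\widehat{\mathrm{OPT}}\le v(S\cap A)-c(\mathcal C(S\cap A))+\sum_{j\in S\setminus A}\big(\hat v_j-c(P_j)\big).$$
Now apply (1) to $S\cap A$. ∎

### B. Analysis for Periodic Markets

In this subsection $\mathcal W$ and $E$ refer to the base market, while $u$ and $\widehat{\mathrm{OPT}}$ refer to the periodic market.

**Theorem 2.** *For every base market, layout $s$ and $T\ge R$, and for all values and costs of the base market,*
$$u\ge\widehat{\mathrm{OPT}}-(R-1)\,c(\mathcal W)-T\,\kappa(s)\,\bar c .$$
*If $R\ge2$ and the shifts $s_{ij}$ are independent and uniform, then $\kappa(s)\le 2|E|/\log_2R$ with probability at least $1-2^{-|E|}$. If the shifts are distinct powers of two, then $\kappa(s)=0$.*

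The seed term does not grow with $T$, and $\kappa(s)$ does not depend on the bids.

*Proof.* Let $A$ be the set of base requesters all of whose copies are served, and let $B$ contain the others. For $j\in B$, let $\phi_j\in\{0,\dots,T-1\}$ be the first position at which $j$ is unserved. Let $X_j$ be the set of base workers whose copy in the team of $(j,\phi_j)$ is never hired. Since the algorithm has stopped, $c(X_j)>v_j$.

Take $i\in X_j$, and let $(i,x)$ be that unhired copy. It is not a seed, so $0\le x\le T-R$, and none of its tasks wraps around the ring. In particular $x+s_{ij}=\phi_j$ as integers. All of its tasks are unserved. Thus every $j'\in\Gamma_i$ lies in $B$ and satisfies $x+s_{ij'}\ge\phi_{j'}$. It follows that
$$x=\max_{j'\in\Gamma_i}(\phi_{j'}-s_{ij'})=:\phi_i ,$$
which does not depend on $j$. Therefore
$$F=\{(i,j):j\in B,\ i\in X_j\}$$
is balanced, and none of its workers belongs to $\mathcal C(A)$.

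In each component of $F$ with $e$ edges and $n$ vertices, delete $(e-n)^+$ edges so that a connected graph with at most one cycle remains. The components with $e>n$ together form a balanced set, so at most $\kappa(s)$ edges are deleted.

The remaining edges can be mapped injectively to endpoints. To do so, orient the cycle, if there is one, orient all other edges away from the cycle or from a root, and map each edge to its head. Let $P_j$ contain those $i\in X_j$ whose edge $(i,j)$ remains and is mapped to $i$. These sets are disjoint.

The set $P_j$ arises from $X_j$ by removing the workers on deleted edges and at most one other worker. Definition 2 therefore gives
$$\sum_{j\in B}\big(\hat v_j-c(P_j)\big)^+\le\kappa(s)\,\bar c.$$
Apply Lemma 1 to $A\times\mathbb Z_T$, giving $(j,x)$ the set $\{(i,x-s_{ij}):i\in P_j\}$. This proves the welfare bound.

For random shifts, fix $F$ with $|F|-|V(F)|\ge y>0$. At least $y$ of its edges lie outside a spanning forest. Given the shifts on the forest, balance determines the shifts on these edges. So $F$ is balanced with probability at most $R^{-y}$. Take $y=2|E|/\log_2R$ and sum over the $2^{|E|}$ edge sets.

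Finally, a signed sum of distinct powers of two is nonzero. With such shifts no cycle is balanced, so $\kappa(s)=0$. ∎

The same proof turns orientability into peelability for an arbitrary hypergraph.

**Corollary 1.** *Suppose that costs are $1$, values are integers, and no cycle is balanced. Suppose also that each base worker can be assigned to one of her tasks so that task $j$ receives at most $v_j$ workers. Then SPARK serves every requester of the periodic market.*

*Proof.* If $B\ne\emptyset$, then $F$ is a forest with at least $v(B)+|B|$ edges. Its workers have all their tasks in $B$, so the assignment shows that there are at most $v(B)$ of them. A nonempty forest has fewer edges than vertices, which is a contradiction. ∎

Next, we show that the excess and the discount are both needed.

**Theorem 3.** *Let $\bar c=1$.*

*(a) If $\Delta\le2$, then for every base incidence graph and layout there are values and costs with $\widehat{\mathrm{OPT}}\ge T\kappa(s)$, while $u$ is bounded above independently of $T$.*

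*(b) For every $\gamma\in[0,1)$ there is a base market in which, for every layout, $u$ is bounded above independently of $T$, while the optimum for the values $v_j-\gamma$ grows linearly in $T$.*

*Proof.* (a) We may assume $\kappa(s)>0$. Let $F$ be a smallest balanced set attaining it. Then $F$ has minimum degree at least two, so it contains both edges of each of its workers. Give these workers cost $1$, and give its requesters value $\deg_F(j)-1$. Set all other costs and values to $0$. Then $\hat v=v$.

By balance, the periodic market contains $T$ disjoint copies of $F$. Serving one copy yields $|F|-|V(F)|=\kappa(s)$. In a copy without a seed, no requester can be the first one accepted. At most $(R-1)|\mathcal W|$ copies contain a seed, which bounds $u$.

(b) Let one worker of cost $1$ serve $d>2/(1-\gamma)$ requesters, each of value $(1+\gamma)/2$. Complete each team with private workers of cost $0$. Only the requesters of a seeded copy of the costly worker are served. With values $v_j-\gamma$, serving everyone yields $T(d(1-\gamma)/2-1)$. ∎

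### C. Analysis for Local Random Markets

Without periodicity, a requester has no copies among which to locate a front. We instead slide the seed and record the moment at which she is served.

**Theorem 4.** *Fix $D$, $\lambda$, the laws in Definition 5, an integer $L\ge2$ and $\varepsilon>0$. For all sufficiently large $R$, and every $m$ divisible by $LR$, the $L$-local market satisfies*
$$\mathbb E[u]\ge\mathbb E\big[\widehat{\mathrm{OPT}}\big]-\frac{\lambda\bar c}{L}M-\varepsilon M .$$
*In particular, if $R\to\infty$ and $L\to\infty$ sufficiently slowly, both the expected seed size and the expected loss against $\widehat{\mathrm{OPT}}$ are $o(M)$.*

*Proof.* **The limit tree.** Explore the incidence graph from a requester, recording all attributes and offsets. The workers form a Poisson process. Hence the picks landing on a newly reached requester are Poisson with mean $\lambda\mathbb E[d]$, and their offsets are uniform. Each further pick hits a given explored requester with probability at most $R^{-D}$.

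Consequently, a ball of fixed radius converges in total variation, as $R\to\infty$ and uniformly in $m$, to the ball of a random locally finite tree. Given this tree and its attributes, the edge offsets are independent and uniform. We use no other property of the tree.

Let $U_{ij}$ be the first coordinate of the offset on edge $(i,j)$. Define positions by putting the root at $0$ and requiring $\pi_j=\pi_i+U_{ij}$.

**Sliding the seed.** At *level* $t\in\mathbb R$, seed all workers with $\pi_i<t$ and run Step 2 in parallel rounds. An agent is served or hired if this happens in some finite round. For an edge $(i,j)$, its *branch* is the component of $i$ after that edge is deleted. For active $j$, define

- $t_j$, the infimum of the levels at which $j$ is served;
- $h_{ij}$, the infimum of the levels at which $i$ is hired when the process runs in the branch alone;
- $P_j=\{i\in\mathcal C_j:h_{ij}>t_j\}$, whenever $t_j>-\infty$.

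Note that $h_{ij}\le\pi_i$. The observations below are proved in the appendices.

**Observation 1.** *With the convention $\max\emptyset=-\infty$,*
$$t_j=\max_{X\subseteq\mathcal C_j:\ c(X)>v_j}\ \min_{i\in X}h_{ij}.\tag{2}$$
*Almost surely, for every active $j$, the finite numbers among the $h_{ij}$ are distinct, and $c(P_j)\ge\hat v_j$ whenever $t_j>-\infty$.*

**Observation 2.** *The sets $P_j$ are pairwise disjoint. No worker in them belongs to the team of a requester $j'$ with $t_{j'}=-\infty$.*

So the tree carries an exact certificate of the kind used in Lemma 1. It remains to approximate this certificate locally.

**Finite depth.** Define $h^r_{ij}$ like $h_{ij}$, but allow only $r$ rounds. Define $t_j^r$ from these numbers by (2), and put $P_j^r=\{i\in\mathcal C_j:h_{ij}^r>t_j^r\}$. The quantities $t_j^r-\pi_j$ and $P_j^r$ depend only on the ball of radius $2r+1$ around $j$.

As $r\to\infty$, we have $h^r_{ij}\downarrow h_{ij}$ and $t_j^r\downarrow t_j$. By the distinctness in Observation 1, if $t_j$ is finite then $P_j^r=P_j$ for all large $r$.

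For a constant $K\ge L+1$, call an active $j$ *early* if $t_j^r<\pi_j-K$. Call a requester $j$ *good* if she is withdrawn, or early, or satisfies all of the following:

- $c(P_j^r)\ge\hat v_j$;
- no worker of $P_j^r$ is in the team of an early requester;
- $P_j^r$ is disjoint from $P^r_{j'}$ for every other active, non-early $j'$.

Goodness depends only on the ball of radius $2r+3$.

Fix $\delta>0$. Choose $K$ so large that, with probability at least $1-\delta$, every active $j$ within distance two of the root has $t_j=-\infty$ or $t_j>\pi_j-K$. On this event, for all large $r$, the early ones among these finitely many requesters are exactly those with $t_j=-\infty$. The others have $P_j^r=P_j$. By Observations 1 and 2, the root is then good. We can therefore fix $r$ so that the root is good with probability at least $1-2\delta$.

**Back to the market.** In the finite market, these definitions apply wherever the relevant ball is a tree without repeated picks.

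**Observation 3.** *If $R\ge2r+1$, SPARK serves every early requester whose ball of radius $2r+1$ is such a tree.*

Let $A$ be the set of these requesters. To an active $j\notin A$, give the set $P_j^r$ if her ball of radius $2r+3$ is such a tree and she is good. Otherwise give her the empty set. Goodness ensures the hypotheses of Lemma 1.

For large $R$, a requester fails this test with probability at most $3\delta$. Each failure adds at most $\bar v$ to the sum in Lemma 1, and the other requesters add nothing. Since $\mathbb E[c(Z)]\le\lambda\bar cM/L$, choosing $\delta$ with $3\delta\bar v\le\varepsilon$ proves the bound. The last sentence of the theorem follows by a diagonal choice of $L$ and $\varepsilon$. ∎

### D. Analysis for Well-Mixed Markets

Call a market *cold* if every active $j$ has $v_j<c(\mathcal C_j\setminus\{i\})$ for all $i\in\mathcal C_j$. In a cold market, the unseeded rule serves nobody.

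**Theorem 5.** *There is $\eta=\eta(\lambda,\Delta)>0$ such that the following holds with probability tending to $1$ as $M\to\infty$. If the well-mixed market is cold, then every seed with $1\le|Z|\le\eta M$ leads to fewer than $2|Z|$ served requesters.*

*Proof.* With high probability there are at most $2\lambda M$ workers. Condition on the workers and their attributes. A set of $n$ vertices contains at most $\Delta n$ picks, each of which lands in the set with probability at most $n/M$. So the probability that some set of $n\le6\eta M$ vertices spans at least $7n/6$ edges is at most
$$\sum_{1\le n\le6\eta M}\Big[e(1+2\lambda)\,2^\Delta\,(n/M)^{1/6}\Big]^n .$$
Choose $\eta$ so that every bracket is at most $1/2$. The sum then tends to $0$ by dominated convergence. Assume that no such set exists.

Suppose that at least $k=2|Z|$ requesters are served, and consider the first $k$. Since the market is cold, each had at least two team members hired before her acceptance. Mark the edges to two of them. Let $X$ be the set of workers on marked edges, so $|X|\le2k$.

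Each worker in $X\setminus Z$ has a further, unmarked edge to the requester who first hired her. That requester is also among the first $k$. We obtain $n=k+|X|\le3k\le6\eta M$ vertices spanning at least
$$2k+|X|-|Z|=n+k/2\ge7n/6$$
edges, a contradiction. ∎

## V. Performance Evaluation

This evaluation is analytical. We ran no simulations.

### A. Baseline Guarantee

The usual analysis of peeling, as in [15], gives the following guarantee for the unseeded rule in every market:
$$u\ge v(S)-\Delta\,c(\mathcal C(S))\quad\text{for all }S.\tag{3}$$
Indeed, each $j\in S\setminus G$ has $v_j<c(\mathcal C_j\setminus\mathcal C(G))$. Summing gives $v(S\setminus G)\le\Delta\,c(\mathcal C(S)\setminus\mathcal C(G))$. Applying (1) to $S\cap G$ yields (3).

### B. Settings

Both settings have unit costs and identical reliabilities. The integer $k$ is the team size required for accuracy. In Setting I it comes from $\theta=0.9$ and $\beta=0.05$.

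| Setting | Picks per worker | Mean team size | $k$ | Value |
|---|---|---|---|---|
| I | 4 | 20 | 10 | 8 |
| II | $\Delta$ | $\mu$, large | $\lfloor(1-\varepsilon)\mu\rfloor$ | $k-2$ |

Both settings are cold and have $\widehat{\mathrm{OPT}}=\mathrm{OPT}$.

### C. Results

In Setting I, a Poisson(20) variable is below 10 with probability less than $0.01$. Serving all active requesters therefore gives expected welfare above $2.9M$ for large $R$, in either kind of market. With a suitable $o(M)$ seed, the local market attains a $1-o(1)$ fraction of the expected optimum. With any $o(M)$ seed, the well-mixed market attains an $o(1)$ fraction.

In Setting II, for fixed $\varepsilon$ and large $\mu$, the active requesters are together worth at least $(1-2\varepsilon)\Delta$ times the total cost. The well-mixed market still gains only $o(M)$ from an $o(M)$ seed. Thus the factor $\Delta$ in (3) is best possible there. In the local market, Theorem 4 replaces it by $1$.

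A platform with a large pool can also create locality through its choice of cover, which [1] treats as unimportant. Take Setting I with $D=1$ and $M=LR$, and start from a well-mixed pool of intensity $5L^4$.

- Keeping each worker independently with probability $L^{-4}$ gives the well-mixed market.
- Keeping exactly the workers whose four picks lie in the length-$R$ window at their own site gives the $L$-local market.

Both statements follow from Poisson thinning, and both filters ignore the bids. For fixed large $L$ and $R\to\infty$, the same seed rule gives expected welfare $O(M/L)$ under the first filter. Under the second it gives $\mathbb E[\mathrm{OPT}]-O(M/L)$.

Our guarantees are informative when values are large compared with one worker's cost, or when costs are equal. We make no positive claim for the ranges printed in [1], where one cost is comparable to a whole value.

## VI. Conclusion

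The greedy rule of CENTURION can behave very differently in markets with the same team sizes and bid distributions. In cold, well-mixed markets, small seeds have only a small effect. In local random markets with large windows, and in periodic markets of small excess, a small seed brings the rule close to the fixed-team optimum for discounted values. The proofs convert the place where the cascade stops into a bound on what any allocation could still gain. We have not determined the convergence rate in Theorem 4, or treated teams that depend on the bids.

## Appendix A. Proof of Observation 1

The rest of the tree can influence the branch of $(i,j)$ only by serving $j$. Hence:

> (∗) Until $j$ is served, each branch at $j$ evolves exactly as it would alone.

Teams are finite. So $j$ is served at level $t$ if and only if the members not hired in their own branches cost at most $v_j$. Worker $i$ is hired in her branch when $t>h_{ij}$, and is not when $t<h_{ij}$. Thus $j$ is served at all levels above the right side of (2), and at none below it. This proves (2).

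Condition on the tree, its attributes, and all offsets except those on the edges at $j$. Translating a branch translates its hiring level by the same amount. So each $h_{ij}-\pi_i$ is now determined. Moreover,
$$h_{ij}-\pi_j=(h_{ij}-\pi_i)-U_{ij},$$
where the $U_{ij}$ are independent and uniform. The finite values are therefore almost surely distinct. This holds simultaneously for the countably many requesters.

If $t_j$ is finite, exactly one member $p$ has $h_{pj}=t_j$. A maximizing set in (2) lies inside $P_j\cup\{p\}$, so $c(P_j\cup\{p\})>v_j$. Definition 2 gives $c(P_j)\ge\hat v_j$. ∎

## Appendix B. Proof of Observation 2

Let $i\in P_j$, so that $-\infty<t_j<h_{ij}$. At a level $t<t_j$, requester $j$ is not served and $i$ is not hired in her branch. By (∗), worker $i$ is not hired at all, so none of her tasks is served. Hence $t_{j'}\ge t_j>-\infty$ for every active $j'\in\Gamma_i$. This proves the second claim.

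Suppose that also $i\in P_{j'}$ for some $j'\ne j$. By symmetry, $t_{j'}=t_j$. Choose a level $t$ with $t_j<t<\min(h_{ij},h_{ij'})$. At this level $j$ is served, so $i$ is hired. She is not a seed, since $t<h_{ij}\le\pi_i$.

Consider the round in which she is first hired. Some $k\in\Gamma_i$ is served in this round, and no task of $i$ was served earlier. Exchanging $j$ and $j'$ if necessary, assume $k\ne j$. The team of $k$ lies in the branch of $(i,j)$. By (∗), that branch has so far evolved as it would alone. So $k$ is also served, and $i$ hired, in the branch alone. This gives $h_{ij}\le t$, a contradiction. ∎

## Appendix C. Proof of Observation 3

Let $j$ be early. At level $\pi_j-K$, she is served by a finite sequence of acceptances, each of whose teams lies in her ball of radius $2r+1$. Call this the *virtual run*.

Unwrap the true first coordinates on this ball to integers $x(\cdot)$, so that $x(k)=x(i)+\lfloor RU_{ik}\rfloor$ on every edge $(i,k)$. For every vertex $z$ of the ball,
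$$\big|x(z)-x(j)-R(\pi_z-\pi_j)\big|\le2r+1\le R .$$

Choose $y$ with $x(j)-LR<y\le x(j)$ such that all workers with first coordinate in $[y-R,y)$ are true seeds. Since $K\ge L+1$, every virtual seed $i$ in the ball has $x(i)<x(j)-LR<y$.

We show by induction along the virtual run that each of its accepted requesters $k$ with $x(k)\ge y$ belongs to $G$. Let $i\in\mathcal C_k$ be virtually hired before $k$ is accepted. Then $x(i)>y-R$, and there are two cases.

- If $x(i)<y$, then $i$ is a true seed.
- If $x(i)\ge y$, then $i$ is not a virtual seed. She was hired by an earlier requester $k'$ with $x(k')\ge x(i)\ge y$, and $k'\in G$ by induction.

In both cases SPARK hires $i$. The remaining members of $\mathcal C_k$ cost at most $v_k$. Since $G$ is closed, $k\in G$. Taking $k=j$ completes the proof. ∎
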